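\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Products in the SILL Koopman Dictionary: A Short Proof of Exponential Convergence off the Center Hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Koopman model needs a dictionary whose span nearly contains the time derivatives of its members. For State-Inclusive Logistic Lifting (SILL) dictionaries, these derivatives involve products of two conjunctive logistic functions. Johnson, Balakrishnan and Yeung showed that such a product approaches a single dictionary function exponentially in the steepness, provided that the centers are totally ordered and the measurement avoids the coordinate hyperplanes through them. We prove their theorem with one chain of elementary inequalities and no case analysis. The estimate needs no ordering and has an explicit exponent, which is exact when all steepness parameters are equal. For vector fields spanned by the logistic dictionary functions, we also prove uniform finite approximate closure directly. With fixed centers and weights and comparable steepness parameters, the closure error decays exponentially at any fixed positive distance from the hyperplanes. An example shows that removing only the hyperplanes does not give uniform decay.
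\end{abstract}

\section{Introduction}

The Koopman operator describes a nonlinear system by its linear action on functions of the state \cite{mezic}. Computation requires a finite list of such functions, called a dictionary. Extended dynamic mode decomposition fixes the dictionary beforehand \cite{edmd}, while deep dynamic mode decomposition (deepDMD) trains a neural network to produce it \cite{deepdmd}. Either way, the quality of the model depends on how nearly invariant the span of the dictionary is.

Johnson and Yeung \cite{jy} introduced the SILL dictionary, motivated by the sigmoidal functions that deepDMD tends to learn, and showed that products of its logistic functions simplify in the limit of high steepness. The main theorem of Johnson, Balakrishnan and Yeung \cite[Theorem 1]{part1} states that this convergence is exponential. The theorem also appears in \cite{mix} and is applied to heterogeneous dictionaries in \cite{part2}. Later accounts of this work include \cite{journal,thesis}. Our comparison of proofs is with \cite{jy,part1}; we have not examined the proofs in those later accounts.

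The argument in \cite{jy,part1} orders the two centers and expands the error as a quotient of products. It takes the limit of each factor in two sign cases, and then splits again according to whether the measurement lies in an orthant. The constant in the exponent is left unspecified.

We leave the error in the form $P(1-Q)$, where $P$ and $Q$ are products of scalar logistic functions, and bound both factors using $1+e^t\geq\max\{1,e^t\}$. That inequality holds for every $t$, so the expansion, the limits and both case distinctions disappear. The same chain of inequalities displays the exponent, and it applies whether or not the centers are ordered.

The ingredients are not ours. For ordered centers, the factorization is the first line of the error computation in \cite{jy}. The bound $1-\prod q_i\leq\sum(1-q_i)$ is the Weierstrass product inequality, a form of the union bound. Summing exponential tails is a standard way to compare soft gates with hard ones; see \cite[Theorem A.20]{voronoi} and \cite[Lemma 4.1]{routing} for softmax versions. Our observation is that these facts already make up a complete proof.

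Sections \ref{sec:problem}--\ref{sec:sill} set out the closure problem, the notation and the dictionary. Section \ref{sec:step1} states the theorem and its consequences. Section \ref{sec:step2} treats the closure error, and Section \ref{sec:conclusion} concludes. The proof of the theorem opens Appendix \ref{sec:proofs} and uses no other result of this paper.

\section{The Koopman Generator Closure Problem}\label{sec:problem}

Let measurements $y\in\R^m$ evolve by $\dot y=F(y)$. The Koopman generator sends a differentiable function $g$ to its Lie derivative $\dot g=\nabla g\cdot F$. A dictionary $\psi:\R^m\to\R^N$ and a matrix $K\in\R^{N\times N}$ give a linear model with closure error
\[
\epsilon(y)\triangleq\dot\psi(y)-K\psi(y).
\]

\begin{definition}[\cite{jy,part1}]
The dictionary $\psi$ has \emph{uniform finite approximate closure} on $\mathcal R\subseteq\R^m$ if there are a matrix $K$ and a finite constant $B$ with $\|\epsilon(y)\|_\infty<B$ for every $y\in\mathcal R$.
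\end{definition}

The definition asks only that $B$ be finite. Whether $B$ can be made small is a separate question, taken up in Section \ref{sec:step2}.

\section{Notation}\label{sec:notation}

We keep the indexing of \cite{part1} and add a few abbreviations.
\begin{enumerate}
\item The index $i\in\{1,\dots,m\}$ labels measurements. The indices $j,l\in\{1,\dots,N_L\}$ label nonlinear dictionary functions and may be equal.
\item Function $j$ has parameters $\theta_j=(\mu_j,\alpha_j)$, with center $\mu_j\in\R^m$ and steepness $\alpha_j\in\R^m$.
\item Steepness parameters are positive, except in Section \ref{sec:average}. The smallest is $\alpha\triangleq\min_{j,i}\alpha_{ji}$ and the largest is $\bar\alpha\triangleq\max_{j,i}\alpha_{ji}$. Centers stay fixed when $\alpha\to\infty$.
\item The set $M_{\bar\Lambda}$ is the union of the \emph{center hyperplanes} $\{y:y_i=\mu_{ji}\}$. The distance from $y$ to this set is $\delta(y)\triangleq\min_{j,i}|y_i-\mu_{ji}|$.
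\item For real $t$, we write $t^+\triangleq\max\{t,0\}$.
\end{enumerate}

\section{The SILL Dictionary: Logistic Functions and Their Products}\label{sec:sill}

The scalar and conjunctive logistic functions are
\[
\lambda_{ji}(y)\triangleq\frac{1}{1+e^{-\alpha_{ji}(y_i-\mu_{ji})}},
\qquad
\Lambda_j(y)=\Lambda(y;\theta_j)\triangleq\prod_{i=1}^m\lambda_{ji}(y).
\]
Both take values in $(0,1)$, and we often omit the argument $y$. The SILL dictionary is
\[
\psi(y)\triangleq\begin{bmatrix}1&y^T&\Lambda_1(y)&\cdots&\Lambda_{N_L}(y)\end{bmatrix}^T.
\]

The product $\Lambda_l\Lambda_j$ has two scalar factors in each coordinate. Keeping only the one with the larger center, together with its own steepness, gives a conjunctive logistic function $\Lambda^*_{lj}$. This is the function written $\Lambda(y;\theta^*)$ in \cite{part1}. Our estimates hold however ties between centers are broken.

Two assumptions are made in \cite{part1}. We state the second in the form in which its proofs use it.

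\begin{assumption}\label{as:order}
For all $l,j$, either $\mu_l\leq\mu_j$ or $\mu_j\leq\mu_l$ coordinatewise.
\end{assumption}

\begin{assumption}\label{as:span}
There are real weights $w_{ij}$ such that $F_i=\sum_{j=1}^{N_L}w_{ij}\Lambda_j$ for every $i$.
\end{assumption}

If $\mu_l\leq\mu_j$, breaking ties in favor of $j$ gives $\Lambda^*_{lj}=\Lambda_j$. With this convention, Assumption \ref{as:order} places every $\Lambda^*_{lj}$ in the dictionary. We need it for nothing else.

Under Assumption \ref{as:span}, we put $W\triangleq\sum_{i,j}|w_{ij}|$. Since $\partial\Lambda_l/\partial y_i=\alpha_{li}(1-\lambda_{li})\Lambda_l$, the chain rule gives
\begin{equation}\label{eq:lie}
\dot\Lambda_l=\sum_{i=1}^m\sum_{j=1}^{N_L}\alpha_{li}w_{ij}(1-\lambda_{li})\Lambda_l\Lambda_j.
\end{equation}
This formula is the reason for studying the products $\Lambda_l\Lambda_j$.

\section{Approximate Closure, Step 1: Convergence of Products}\label{sec:step1}

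Fix $l$ and $j$. Let $a_i\triangleq\min\{\mu_{li},\mu_{ji}\}$ and $b_i\triangleq\max\{\mu_{li},\mu_{ji}\}$, and define
\begin{equation}\label{eq:c}
c(y)\triangleq\sum_{i=1}^m(b_i-y_i)^+ +\min_{1\leq i\leq m}(y_i-a_i)^+.
\end{equation}
The first term measures how far $y$ lies outside the orthant above $b$. The second measures how deep $y$ lies inside the orthant above $a$. Neither depends on the steepness.

\begin{theorem}\label{thm:main}
For arbitrary centers, arbitrary steepness parameters with minimum $\alpha>0$, and every $y\in\R^m$,
\begin{equation}\label{eq:main}
0\leq\Lambda^*_{lj}(y)-\Lambda_l(y)\Lambda_j(y)\leq m\,e^{-c(y)\alpha}.
\end{equation}
Moreover, $c(y)>0$ unless $y_i=\mu_{li}=\mu_{ji}$ for some $i$. In particular, for $y\notin M_{\bar\Lambda}$ the difference tends to zero exponentially as $\alpha\to\infty$.
\end{theorem}

Under Assumption \ref{as:order} the function $\Lambda^*_{lj}$ is in the dictionary, and the last sentence is then Theorem 1 of \cite{part1}. The steepness parameters may grow at unrelated speeds. The proof is in Appendix \ref{sec:proofs}.

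The next statement, proved in the same appendix, shows how little the short argument loses.

\begin{proposition}\label{prop:sharp}
In the setting of Theorem \ref{thm:main},
\begin{align}
\Lambda^*_{lj}(y)-\Lambda_l(y)\Lambda_j(y)&\geq 2^{-(m+1)}e^{-c(y)\bar\alpha},\label{eq:lower}\\
c(y)&\geq\max\Big\{\delta(y),\ \min_i|\mu_{li}-\mu_{ji}|\Big\}.\label{eq:margin}
\end{align}
\end{proposition}

By Eqs. (\ref{eq:main}) and (\ref{eq:lower}), the difference tends to zero exactly at the points where $c(y)>0$. When all steepness parameters are equal, $c(y)$ is the exact exponential rate. By Eq. (\ref{eq:margin}), two centers that differ in every coordinate give uniform convergence on all of $\R^m$, including the center hyperplanes.

The two corollaries of \cite{part1} now follow together, with an explicit constant.

\begin{corollary}\label{cor:sums}
Under Assumption \ref{as:span}, both
\[
\Big|\dot\Lambda_l-\sum_{i,j}\alpha_{li}w_{ij}(1-\lambda_{li})\Lambda^*_{lj}\Big|
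\quad\text{and}\quad
\Big|\sum_{i,j}\alpha_{li}w_{ij}\big(\Lambda_l\Lambda_j-\Lambda^*_{lj}\big)\Big|
\]
are at most $m\bar\alpha We^{-\delta(y)\alpha}$. If $y\notin M_{\bar\Lambda}$, the weights are fixed and $\bar\alpha/\alpha$ stays bounded, both tend to zero exponentially as $\alpha\to\infty$.
\end{corollary}

\begin{proof}
Substitute Eq. (\ref{eq:lie}) into the first expression. By Eqs. (\ref{eq:main}) and (\ref{eq:margin}), the $(i,j)$ term of either expression has absolute value at most $\bar\alpha|w_{ij}|\,me^{-\delta(y)\alpha}$. Sum over $i$ and $j$.
\end{proof}

The bound on $\bar\alpha/\alpha$ is how we read the single limit $\alpha\to\infty$ in the corollaries of \cite{part1}. It controls the prefactors $\alpha_{li}$, which do not occur in Theorem \ref{thm:main}.

\section{Approximate Closure, Step 2: The Error of a Linear Model}\label{sec:step2}

In \cite{part1}, closure is argued by combining the corollaries with an estimate of expected error. It can be obtained directly by choosing a different matrix. Under Assumption \ref{as:span}, let $K_0$ have the entry $w_{ij}$ in the row of $y_i$ and the column of $\Lambda_j$, and zeros elsewhere. With $K=K_0$, the first $1+m$ entries of $\epsilon$ vanish, and the others are $\dot\Lambda_1,\dots,\dot\Lambda_{N_L}$. The two propositions below are proved in Appendix \ref{sec:proofs}.

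\subsection{Uniform Error}

\begin{proposition}\label{prop:closure}
Under Assumption \ref{as:span}, with $K=K_0$,
\[
\|\epsilon(y)\|_\infty\leq\bar\alpha We^{-\delta(y)\alpha}\qquad\text{for all }y\in\R^m.
\]
Hence the SILL dictionary has uniform finite approximate closure on $\R^m$. If the weights are fixed and $\bar\alpha/\alpha$ stays bounded, then for each $\delta_0>0$ the error tends to zero exponentially as $\alpha\to\infty$, uniformly on $\{y:\delta(y)\geq\delta_0\}$.
\end{proposition}

The decay occurs because steep logistic functions are almost constant away from their center hyperplanes. It gives no accuracy guarantee for a trajectory that crosses one.

Section 6.2 of \cite{part1} asserts that $B\to0$ for $y\notin M_{\bar\Lambda}$ as $\alpha$ and $m$ grow. We do not prove this as a bound over the whole of $\R^m\setminus M_{\bar\Lambda}$, because on that reading it is false.

\begin{example}
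Take any $m\geq1$ and one conjunctive function $\Lambda_1$, with center $0$ and all steepness parameters equal to $\alpha$. Let $F=(\Lambda_1,0,\dots,0)^T$, so that both assumptions hold. For an arbitrary matrix $K$, the last entry of $\epsilon$ has the form
\[
\alpha(1-\lambda_{11})\Lambda_1^2-k_0-k^Ty-\kappa\Lambda_1.
\]
Suppose that its absolute value is at most $B$ off $M_{\bar\Lambda}$. By continuity the same holds on $\R^m$. All terms other than $k^Ty$ are bounded, so $k=0$. Letting $y_2,\dots,y_m\to\infty$ and varying $y_1$ shows that
\[
h(s)\triangleq\alpha(1-s)s^2-k_0-\kappa s
\]
satisfies $|h|\leq B$ on $(0,1)$, and hence on $[0,1]$. Therefore
\[
\alpha/4=2h(1/2)-h(0)-h(1)\leq4B.
\]
So $B\geq\alpha/16$ for every $K$ and every $m$.
\end{example}

\subsection{Expected Error}\label{sec:average}

Decay in the number of measurements does hold on average, under the symmetric uniform sampling used in \cite{part1}. That model allows negative steepness. Symmetry alone gives the required means, so no density or numerical integral has to be computed.

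\begin{proposition}\label{prop:average}
Let all $y_i$, $\mu_{ji}$, $\alpha_{ji}$ and $w_{ij}$ be independent and uniform on $[-r,r]$, and let $F$ be as in Assumption \ref{as:span}. With $K=K_0$, each entry of $\epsilon(y)$ has expected absolute value at most
\[
mr^2\left(\frac{1}{2^{m+1}}+\frac{N_L-1}{2^{2m+1}}\right).
\]
For fixed $r$ and $N_L$, this tends to zero exponentially in $m$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The product theorem of \cite{part1} follows from one factorization, one scalar inequality and the union bound. This proof gives the exponent explicitly, and the total order serves only to keep the approximating function inside the dictionary.

When the logistic functions span the vector field, uniform finite approximate closure has a direct proof that does not use the product theorem. Small closure error near the center hyperplanes does not follow from either result, and increasing the steepness can force that error to grow.

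\appendix

\section{Proofs of the Theorem and Propositions}\label{sec:proofs}

\noindent\textit{Theorem} \ref{thm:main}: If every steepness parameter is at least $\alpha>0$, then $0\leq\Lambda^*_{lj}-\Lambda_l\Lambda_j\leq me^{-c(y)\alpha}$. The exponent $c(y)$ of Eq. (\ref{eq:c}) is positive unless $y_i=\mu_{li}=\mu_{ji}$ for some $i$.

\begin{proof}
Of the two factors $\lambda_{li}$ and $\lambda_{ji}$, let $p_i$ be the one kept in $\Lambda^*_{lj}$ and $q_i$ the other. Their centers are $b_i$ and $a_i$; call their steepnesses $\beta_i,\gamma_i\geq\alpha$. Since $1+e^t\geq e^{t^+}$,
\begin{equation}\label{eq:tails}
p_i=\frac{1}{1+e^{\beta_i(b_i-y_i)}}\leq e^{-\alpha(b_i-y_i)^+},
\qquad
1-q_i=\frac{1}{1+e^{\gamma_i(y_i-a_i)}}\leq e^{-\alpha(y_i-a_i)^+}.
\end{equation}
Telescoping gives $1-\prod_iq_i=\sum_i(1-q_i)q_1\cdots q_{i-1}\leq\sum_i(1-q_i)$. Hence
\[
0\leq\Lambda^*_{lj}-\Lambda_l\Lambda_j
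=\Big(\prod_ip_i\Big)\Big(1-\prod_iq_i\Big)
\leq\Big(\prod_ip_i\Big)\sum_i(1-q_i)
\leq m\,e^{-c(y)\alpha}.
\]
If $c(y)=0$, an index attaining the minimum in Eq. (\ref{eq:c}) satisfies $b_i\leq y_i\leq a_i\leq b_i$, so $y_i=\mu_{li}=\mu_{ji}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Since $1+e^t\leq2e^{t^+}$, the formulas in Eq. (\ref{eq:tails}) give
\[
p_i\geq\tfrac12e^{-\bar\alpha(b_i-y_i)^+},
\qquad
1-q_i\geq\tfrac12e^{-\bar\alpha(y_i-a_i)^+}.
\]
Let $k$ attain the minimum in Eq. (\ref{eq:c}). Then
\[
\Lambda^*_{lj}-\Lambda_l\Lambda_j\geq(1-q_k)\prod_ip_i\geq2^{-(m+1)}e^{-c(y)\bar\alpha}.
\]
For the same $k$,
\[
c(y)\geq(b_k-y_k)^+ +(y_k-a_k)^+=\max\{b_k,y_k\}-\min\{a_k,y_k\}.
\]
The right side is the diameter of $\{y_k,\mu_{lk},\mu_{jk}\}$. It is therefore at least $|y_k-\mu_{lk}|\geq\delta(y)$ and at least $|\mu_{lk}-\mu_{jk}|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:closure}]
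With $t=\alpha_{li}(y_i-\mu_{li})$,
\[
(1-\lambda_{li})\Lambda_l\Lambda_j\leq(1-\lambda_{li})\lambda_{li}
=\frac{1}{2+e^t+e^{-t}}\leq e^{-|t|}\leq e^{-\delta(y)\alpha}.
\]
Eq. (\ref{eq:lie}) now gives $|\dot\Lambda_l|\leq\bar\alpha We^{-\delta(y)\alpha}$ for every $l$, and the other entries of $\epsilon$ vanish. Any $B>\bar\alpha W$ thus works on $\R^m$. If $\bar\alpha\leq C\alpha$ and $\delta(y)\geq\delta_0$, the error is at most $CW\alpha e^{-\delta_0\alpha}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:average}]
Condition on $y$ and the centers. The $mN_L$ numbers $\lambda_{ji}$ are then independent, because each depends only on its own steepness. Changing the sign of $\alpha_{ji}$ preserves its distribution and turns $\lambda_{ji}$ into $1-\lambda_{ji}$. So each $\lambda_{ji}$ has conditional mean $1/2$.

Since $\lambda_{li}(1-\lambda_{li})\leq1/4$, the $(i,j)$ term of Eq. (\ref{eq:lie}) has absolute value at most
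\[
\frac{r^2}{4}\,\Lambda_j\prod_{k\neq i}\lambda_{lk}.
\]
For $j\neq l$ this contains $2m-1$ conditionally independent factors, so its mean is $r^22^{-(2m+1)}$. For $j=l$ we use $\Lambda_j\leq1$, which leaves $m-1$ such factors and a mean of at most $r^22^{-(m+1)}$. Summing over $i$ and $j$ gives the stated bound.
\end{proof}

\end{document}
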